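# A Complexity Dichotomy for Conditioning on Expected Return

Claude

*Autonomous unpublished manuscript*

## Abstract

Sequence-modeling approaches to offline reinforcement learning select actions by conditioning a learned distribution on the event that the expected return is at least $v$. Liu, Liu, Van den Broeck and Liang proved that evaluating this conditional exactly is NP-hard for Naive Bayes models with a binary return. We determine when it can be approximated and sampled, for any fixed return values $v_1<\dots<v_m$. The boundary is the *second-smallest* value. If $v_2<v<v_m$, approximation is NP-hard even within a factor $2^{k/24}$ for $k$ Boolean action variables, and approximate sampling is hard as well. If $v\le v_2$, there are a deterministic relative-error approximation scheme and an exact sampler, however rare the event is. They run in polynomial time when the nonzero table entries are at least inverse polynomial, and in quasi-polynomial time otherwise. The main tool is a small family of tractable sets that covers all halfspaces of a low-dimensional projection of a product distribution.

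## 1 Introduction

A generative model of actions and returns defines a policy once it is restricted to actions with high expected return. Liu et al. [1] identify this restriction as a central inference problem in offline reinforcement learning (RL). Their Theorem 1 states that computing $p(a\mid s,\mathbb E[V]\ge v)$ is NP-hard when Boolean action variables and a binary return $V$ follow a Naive Bayes distribution. They therefore use rejection sampling with a corrected proposal, for which no worst-case acceptance rate is proved.

Hardness of exact evaluation does not settle whether the policy can be executed. For a binary return, the admissible actions form one halfspace. Exact evaluation is then even #P-hard, as a consequence of [3], but algorithms for counting knapsack solutions give arbitrarily good approximations [4–7]. With three or more return values the constraint is nonlinear, and those algorithms no longer apply.

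This paper asks *for which thresholds the conditional can be approximated or sampled efficiently.* It makes three contributions.

*Exponential inapproximability.* One additional return value turns hardness of exact evaluation into hardness of approximation within $2^{\Omega(k)}$, and into hardness of sampling. This holds at every threshold in $(v_2,v_m)$, with table entries that have $O(\log k)$ bits and lie in $[1/3,2/3]$.

*Algorithms for the remaining thresholds.* For $v\le v_2$ we construct a proposal with a guaranteed acceptance rate. It yields a deterministic approximation scheme and an exact sampler, with no relaxation of the threshold.

*The dependence on the number of return values.* Our randomized scheme has exponent $O(m)$. This order is optimal under the randomized Exponential Time Hypothesis (ETH).

## 2 Preliminaries

**Naive Bayes models.** We fix the state $s$ and omit it. An action is a vector $a\in[q]^k$ with $q\ge2$, and the return takes values $v_1<\dots<v_m$ with $m\ge2$. The model is
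$$
p(a,V=v_j)=\pi_j\,p_j(a),\qquad p_j(a)=\prod_{i=1}^k p_{ji}(a_i),\qquad \pi_j>0 .
$$
All numbers are fractions written in binary. (The reduction in [1] specifies log-probabilities instead.) We write $L$ for the input length and $\beta$ for the smallest *nonzero* table entry $p_{ji}(b)$. For example, tables of empirical frequencies from $n$ observations have $\beta\ge1/n$.

For a prefix $x$, let $[x]$ be the set of actions extending it. A distribution evaluated at a partial action denotes the corresponding marginal.

**Conditioning on the expected return.** Define
$$
g(a)=\sum_{j=1}^m\pi_j(v_j-v)\,p_j(a),\qquad G=\{a:g(a)\ge0\},\qquad Z=p(G). \tag{1}
$$
If $p(a)>0$, then $a\in G$ exactly when $\mathbb E[V\mid a]\ge v$. The policy of [1] is thus $p(a\mid G)=p(a)\mathbf 1_G(a)/Z$. Its numerator is easy to compute, so approximating its nonzero values is equivalent to approximating $Z$.

Only $v_1<v<v_m$ is of interest. We have $Z=1$ for $v\le v_1$ and $Z=0$ for $v>v_m$. For $v=v_m$, inclusion–exclusion over the supports of $p_1,\dots,p_{m-1}$, which are product sets, gives $Z$ exactly.

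**Approximation schemes.** An $\varepsilon$-approximation of $Z$, for $0<\varepsilon<1$, is a number $\hat Z$ with $|\hat Z-Z|\le\varepsilon Z$. An FPTAS computes one deterministically in time polynomial in $L$ and $1/\varepsilon$.

**Sign patterns.** We use a standard fact about hyperplane arrangements. For $w_1,\dots,w_n\in\mathbb Q^d$, the vector $(\operatorname{sign}(\theta\cdot w_l))_{l\le n}$ takes $(n+1)^{O(d)}$ values as $\theta$ ranges over $\mathbb R^d$. These can be listed in time polynomial in that bound and the bit length, by inserting the vectors one at a time and testing each extension by linear programming.

## 3 The Position of the Threshold Matters

The complexity of (1) depends on how many of its coefficients are negative. We begin with the hard case.

**Two or more values below the threshold.** Two negative terms can form the expression $X+1/X$, which is at most $2$ only when $X=1$. The threshold then enforces an equation.

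**Theorem 1.** *Fix rational values $v_1<\dots<v_m$ and a rational threshold with $v_2<v<v_m$. There is a fixed prior $\pi$ for which the following hold. The action variables are Boolean, and all table entries lie in $[1/3,2/3]$ and have denominators polynomial in $k$.*

1. *Deciding whether $Z>0$ is NP-complete.*
2. *Even when an action $a^0\in G$ is supplied, approximating $Z$ or $p(a^0\mid G)$ within a factor $2^{k/24}$ is NP-hard.*
3. *Fix $c>0$. Even when $a^0\in G$ is supplied, no polynomial-time algorithm samples within total variation distance $1-k^{-c}$ of $p(\cdot\mid G)$, unless $\mathrm{NP}=\mathrm{RP}$.*

The proof is in Appendix A. The factor in part 2 is optimal up to the constant in the exponent, because $3^{-k}\le Z\le1$ on these inputs.

The theorem also applies to a binary return once the model has one hidden variable with three states. Make that variable the parent of the return and of all action variables, and let $v_1,v_2,v_3$ be the conditional means of the return.

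**One value below the threshold.** Here any fixed number of positive terms can be handled. Put
$$
\Lambda=\min\bigl\{L^m/\beta,\;L^{m\log_2(2k)}\bigr\}.
$$

**Theorem 2.** *Let $v_1<v\le v_2$.*

1. *An $\varepsilon$-approximation of $Z$ can be computed deterministically in time $(\Lambda/\varepsilon)^{O(m)}$.*
2. *An $\varepsilon$-approximation can be computed with probability at least $3/4$ in expected time $(\Lambda/\varepsilon)^{O(1)}$.*
3. *If $Z>0$, then after deterministic preprocessing in time $\Lambda^{O(m)}$, exact independent samples from $p(\cdot\mid G)$ can be drawn in expected time $\Lambda^{O(1)}$ each.*

*The implied constants are absolute, and time is counted in bit operations. For $m=2$, one may replace $\Lambda$ by $L$.*

Sections 4 and 5 develop the proof. Together, the two theorems give the dichotomy.

**Corollary 1.** *Fix the return values, a threshold $v\in(v_1,v_m)$ and a constant $c\ge1$.*

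- *If $\mathrm P\ne\mathrm{NP}$, then $Z$ has an FPTAS on models with $\beta\ge L^{-c}$ if and only if $v\le v_2$.*
- *If NP is not contained in deterministic quasi-polynomial time, then $Z$ has a deterministic quasi-polynomial approximation scheme on all models if and only if $v\le v_2$.*

The exponent in Theorem 2 must grow with $m$.

**Theorem 3.** *Assume ETH. There is $c>0$ such that, for every fixed $m\ge3$ and all fixed values and thresholds with $v_1<v<v_2$, no algorithm decides $Z>0$ in time $O(L^{cm})$. This holds for Boolean action variables with table entries in $[1/3,2/3]$. Under randomized ETH it also holds for bounded-error algorithms.*

The proof is in Appendix E. Any relative approximation decides whether $Z>0$, so the exponent in Theorem 2(2) has the optimal order on these models.

## 4 Exploiting Convexity

Rejection sampling from $p$ takes $1/Z$ trials on average, which can be exponential in $k$. To obtain a better proposal, we first express $G$ as a union of halfspaces in dimension $d=m-1$. We then cover all such halfspaces at once.

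### 4.1 From One Halfspace...

Given vectors $\phi_i(b)\in\mathbb Q^d$, write $\phi(a)=\sum_i\phi_i(a_i)$. For a partial action, the sum runs over its assigned coordinates.

**Lemma 1.** *Let $v_1<v\le v_2$. One can compute in polynomial time vectors $\phi_i(b)\in\mathbb Q^{m-1}$ for which there is a differentiable convex function $F$ with*
$$
a\in G\iff F(\phi(a))\ge1\qquad\text{whenever }p(a)>0 .
$$

The vectors are approximate log-likelihood ratios against $p_1$, and $F$ is a positive combination of exponentials. The proof, including the treatment of ties and zero entries, is in Appendix B.

Take $a\in G$ with $p(a)>0$, and let $\theta=\nabla F(\phi(a))$. By convexity, every action $a'$ of positive probability with $\theta\cdot\phi(a')\ge\theta\cdot\phi(a)$ also belongs to $G$. Each admissible action therefore lies in a halfspace of admissible actions. For $m=2$ one halfspace serves for all of them. For $m\ge3$ the direction depends on the action.

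### 4.2 ...To All of Them

Let $\mu=\prod_i\mu_i$ be a rational product distribution on $\Omega=\prod_{i=1}^k\Omega_i$, with $|\Omega_i|\le q$ and all $\mu_i(b)\ge\beta$. Fix vectors $\phi_i(b)\in\mathbb Q^d$.

A *halfspace* is a nonempty set $\{a\in\Omega:\theta\cdot\phi(a)\ge t\}$ with $\theta\in\mathbb R^d$ and $t\in\mathbb R$. A list of nonempty subsets of $\Omega$ is a *$\kappa$-cover* if every halfspace $H$ is contained in a member $A$ with $\mu(A)\le\kappa\,\mu(H)$.

**Theorem 4.** *There exist*

1. *a $(1+k/\beta)$-cover of size at most $(13k^3q^2)^d$;*
2. *a $3$-cover of size $(kq\log_2(2/\beta))^{O(d\log 2k)}$, where the exponent improves to $O(1)$ if $d=1$.*

*Each can be constructed deterministically in time polynomial in its size bound and the input length. For every member $A$ and prefix $x$, the number $\mu(A\cap[x])$ can be computed in time polynomial in the input length.*

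The proof is in Appendix C. The guarantee is multiplicative, so it remains useful for halfspaces of exponentially small probability.

## 5 Estimation and Sampling

Since $Z=\sum_j\pi_jp_j(G)$, we treat one component at a time. Let $\mu=p_j$, let $\Omega$ be its support, and take $\phi$ from Lemma 1.

For each $i\in[k]$, apply Theorem 4 to the first $i$ coordinates. Use part 1 if $\Lambda=L^m/\beta$ and $m>2$, and part 2 otherwise. Accordingly, let $\kappa=1+k/\beta$ or $\kappa=3$. Let $\mathcal B$ list the sets $A\times\Omega_{>i}$, over all $i$ and all members $A$ of the $i$th cover. Define
$$
Q=\frac1{|\mathcal B|}\sum_{B\in\mathcal B}\mu(\cdot\mid B),\qquad \Gamma=\kappa|\mathcal B|,\qquad R(x)=\frac{\mu(x)}{Q(x)} .
$$
The distribution $Q$ has full support on $\Omega$, because $\Omega$ is itself a halfspace.

Theorem 4 and the bound $\log_2(1/\beta)\le L$ give $\Gamma\le\Lambda^{O(1)}$. They also show that we can construct $Q$, evaluate its prefix marginals, and sample from it coordinate by coordinate in time $\Lambda^{O(1)}$ (expected time for sampling). For $m=2$ these bounds are $L^{O(1)}$.

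For a suffix $y\in\Omega_{>i}$, let $G_y=\{x\in\Omega_{\le i}:xy\in G\}$.

**Lemma 2.** *For all $i\in[k]$, $y\in\Omega_{>i}$ and $x\in G_y$, we have $R(x)\le\Gamma\mu(G_y)$. In particular, $R(a)\le\Gamma\mu(G)$ for all $a\in G\cap\Omega$.*

*Proof.* Let $\theta=\nabla F(\phi(xy))$ and $H=\{x'\in\Omega_{\le i}:\theta\cdot\phi(x')\ge\theta\cdot\phi(x)\}$. Lemma 1 and convexity give $x\in H\subseteq G_y$. The $i$th cover has a member $A\supseteq H$ with $\mu(A)\le\kappa\mu(G_y)$. Hence
$$
Q(x)\ge\frac{\mu(x)}{|\mathcal B|\,\mu(A)}\ge\frac{\mu(x)}{\Gamma\,\mu(G_y)} .\qquad\square
$$

**Deterministic estimation.** We extend a short list of prefixes one coordinate at a time according to $Q$, and thin it deterministically after each step. Lemma 2 converts the additive thinning errors into a relative error in $\mu(G)$. Appendix D gives the details and proves Theorem 2(1).

**Randomized estimation.** For $a\sim Q$, the variable $R(a)\mathbf 1_G(a)$ has mean $\mu(G)$ and lies in $[0,\Gamma\mu(G)]$. Its variance is therefore at most $\Gamma\mu(G)^2$. By Chebyshev's inequality, the average of $\lceil4m\Gamma/\varepsilon^2\rceil$ samples fails to be an $\varepsilon$-approximation with probability at most $1/(4m)$. A union bound over the components proves Theorem 2(2).

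**Exact sampling.** Let $Q_j$ be the proposal for $p_j$, and let $\Gamma$ be the largest of the $m$ constants. Doubling the deterministic estimates with $\varepsilon=1/2$ gives numbers $U_j\in[p_j(G),3p_j(G)]$. Put $U=\sum_j\pi_jU_j\le3Z$.

One trial chooses $j$ with probability $\pi_jU_j/U$, draws $a\sim Q_j$, and accepts it with probability
$$
\frac{p_j(a)\mathbf 1_G(a)}{\Gamma\,U_j\,Q_j(a)},
$$
which is at most $1$ by Lemma 2. Components with $U_j=0$ have no mass on $G$, so a trial returns $a$ with probability exactly $p(a)\mathbf 1_G(a)/(\Gamma U)$. The first accepted action therefore has law $p(\cdot\mid G)$, and the expected number of trials is at most $3\Gamma$. All probabilities are rational and can be realized with fair bits in expected time polynomial in their length. This proves Theorem 2(3).

## 6 Related Work and Conclusion

For a binary return, $Z$ is a same-decision probability, whose NP-hardness in Naive Bayes models was shown by Chen, Choi and Darwiche [2]. Its #P-hardness follows from that of total variation distance between product distributions [3]. Indeed, with values $0,1$ and $v=\pi_2$, we have $G=\{p_2\ge p_1\}$ and $Z=p_1(G)+\pi_2\,d_{\mathrm{TV}}(p_1,p_2)$, so two priors reveal the distance. Approximation for $m=2$ is essentially weighted knapsack counting [4–7], and we do not claim that case as new. Extensions of knapsack counting handle a fixed number of monotone separable constraints [4, 5, 11]. Our event is instead a union of halfspaces whose directions range over a continuum.

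The closest recent algorithms approximate total variation distance between mixtures of product distributions [8–10]. They estimate a sum of absolute values of a linear form in $(p_1(a),\dots,p_m(a))$. We estimate the probability that such a form is nonnegative, which by Theorem 1 is inapproximable in general. The prefix-by-prefix compression and the telescoping argument of Appendix D follow the pattern of [9, 10]. Lemma 2 is what makes that pattern work for indicators of rare events.

Several other ingredients are borrowed:

- Theorem 4(1) combines Dyer's rounding argument [4] with an enumeration of directions, as in fixed-rank convex maximization [16].
- Theorem 4(2) combines the geometric grouping of [5, 6] with divide and conquer in the style of Gusfield [17].
- The mixture proposal is related to union estimation [13] and sensitivity sampling [14]. The thinning step uses pessimistic estimators [15].
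- Theorem 1 builds on the familiar hardness of equality constraints and the prime encoding used for Subset Product [12].
- Theorem 3 uses the splitting idea of [20]. Lower bounds for low-rank convex quadratic maximization are already known [18, 19], so its new content is the transfer to Naive Bayes conditioning.

In summary, a second return value below the threshold is what makes approximate conditioning hard in these models. With only one such value, even exponentially rare events can be sampled exactly.

**Limitations.** The polynomials are large, and we make no claim of practical efficiency. For $m\ge3$ and exponentially small nonzero entries, our bound is only quasi-polynomial. The deterministic exponent is $O(m^2)$, against a lower bound of $\Omega(m)$. Theorem 1 relies on exact ties and does not address algorithms that may move the threshold.

# Supplementary Material

## A Proof of Theorem 1

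An exact cover instance consists of a universe $[n]$ and a list $S_1,\dots,S_t$ of subsets of size at most three, with repetitions allowed. Deciding whether some sublist partitions the universe is NP-complete [12]. Put $K=n+t$ and assume $K\ge5$. We construct a model on $k=t+K$ bits whose admissible actions correspond bijectively to exact covers.

**Encoding covers.** Let $P_1,\dots,P_n$ be the first $n$ primes above $6K$. They are $O(K\log K)$. Set
$$
r_e=1-\frac1{P_e},\qquad \rho_i=\prod_{e\in S_i}r_e,\qquad X(a)=\frac{\prod_{i\le t}\rho_i^{a_i}}{\prod_{e\le n}r_e}.
$$
The $r_e$ are multiplicatively independent. To see this, take integers $z_e$, not all zero, and the largest $P_e$ with $z_e\ne0$. This prime has exponent $-z_e$ in the factorization of $\prod_{e'} r_{e'}^{z_{e'}}$. Hence $X(a)=1$ exactly when $a_1,\dots,a_t$ select an exact cover.

With $\tau=1-1/(2K)$, all $r_e$ and $\rho_i$ lie in $[\tau,1]$.

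**Three product distributions.** Let $u$ be uniform on $\{0,1\}^k$. Define $p_+$ and $p_-$ on the first $t$ bits by
$$
p_{+,i}(1)=p_{-,i}(0)=\frac{\rho_i}{1+\rho_i}.
$$
Their ratios to the uniform distribution on bit $i$ are $\frac{2}{1+\rho_i}\rho_i^{a_i}$ and $\frac{2\rho_i}{1+\rho_i}\rho_i^{-a_i}$, respectively.

The remaining $K$ bits cancel the constant factors. For $s\in[K]$, put
$$
c_s=1-\frac1{K+s},\qquad
(f_s^+,f_s^-)=
\begin{cases}
\left(\frac{1+\rho_s}{2},\ \frac{1+\rho_s}{2\rho_s}\right)&\text{if } s\le t,\\[2pt]
(1/r_e,\ r_e)&\text{if } s=t+e,
\end{cases}
$$
and let $p_{\pm,t+s}(1)=c_sf_s^\pm/2$.

We have $f_s^\pm\in[\tau,1/\tau]$ and $5/6\le c_s\le\tau$, so $c_sf_s^\pm\in[3/4,1]$. For each $s$, at least one of the two products is strictly below $1$. All table entries lie in $[1/3,2/3]$ and have denominators polynomial in $K$.

Since $\prod_sc_s=1/2$, an action whose last $K$ bits are all $1$ satisfies
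$$
\frac{p_+(a)}{u(a)}=\frac{X(a)}2,\qquad \frac{p_-(a)}{u(a)}=\frac1{2X(a)} .
$$
Changing one of those bits from $1$ to $0$ decreases neither ratio and strictly increases at least one. Therefore $p_++p_-\ge u$ everywhere. Equality holds exactly when the last $K$ bits are $1$ and the first $t$ bits select an exact cover.

**The model.** Set $p_1=p_+$. For $j\ge2$, set $p_j=p_-$ if $v_j<v$, and $p_j=u$ otherwise. Since $v_2<v<v_m$, both sums below are nonempty, so we can fix a positive rational prior with
$$
\pi_1(v-v_1)=\sum_{j\ge2:\,v_j<v}\pi_j(v-v_j)=\sum_{j:\,v_j>v}\pi_j(v_j-v).
$$
Then $g$ is a positive multiple of $u-p_+-p_-$, and $G$ is in bijection with the exact covers. On $G$ we have $p_+=p_-=u/2$. Thus $p(\cdot\mid G)$ is uniform, and
$$
Z=\alpha\,2^{-k}\cdot\#\{\text{exact covers}\} \tag{2}
$$
for a known constant $\alpha>0$. Membership in $G$ can be checked in polynomial time, so part 1 follows.

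**Creating a gap.** Start from an instance with $n_0$ elements, $t_0$ sets and $C$ exact covers, and put $N=7n_0+2t_0$. Add $N$ new elements, each with two copies of its singleton set. Call the $h=n_0+N$ elements obtained so far $e_1,\dots,e_h$. Add further elements $z_1,\dots,z_{2h}$ and the sets
$$
\{z_{2s-1},z_{2s},e_s\},\qquad\{z_{2s},z_{2s+1}\}\qquad(s\in[h],\ z_{2h+1}=z_1).
$$
An exact cover must use one of the two perfect matchings of the cycle $z_1,\dots,z_{2h}$. The matching formed by the triples covers everything, which gives one known cover and hence an action $a^0\in G$. The other matching extends in $2^NC$ ways.

The new instance thus has $1+2^NC$ covers, and its model has
$$
k=3h+2(t_0+2N+2h)=12N
$$
bits. By (2), approximating $Z$ within a factor $2^{N/2}=2^{k/24}$ distinguishes $C=0$ from $C\ge1$. The same holds for $p(a^0\mid G)=1/(1+2^NC)$. This proves part 2.

For part 3, run the sampler and accept if its output lies in $G\setminus\{a^0\}$. If $C=0$, this never happens. If $C\ge1$, it happens with probability at least $k^{-c}-2^{-k/12}$. Polynomially many repetitions put exact cover in RP. $\square$

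## B Proof of Lemma 1

Let $D$ be the product of all denominators in the input. Then $v-v_1$ and all values $p(a)$ and $g(a)$ are integer multiples of $1/D$. Put $v'=v-1/(2D)$, so that $v_1<v'<v_2$. Let $c_j=\pi_j|v_j-v'|>0$ and
$$
g'(a)=\sum_{j\ge2}c_jp_j(a)-c_1p_1(a)=g(a)+\frac{p(a)}{2D}.
$$
Suppose $p(a)>0$, so that $1/D\le p(a)\le1$. Then $g'(a)\ge1/(2D^2)$ if $a\in G$, and $g'(a)\le-1/(2D)$ otherwise.

Compute rationals $\lambda_{ji}(b)\le0$ with
$$
\bigl|e^{\lambda_{ji}(b)}-p_{ji}(b)\bigr|\le\delta:=\Bigl(4kD^2\sum_jc_j\Bigr)^{-1}.
$$
This takes polynomial time. For a zero entry, any nonpositive integer below $\ln\delta$ will do.

Let $\lambda_j(a)=\sum_i\lambda_{ji}(a_i)$. All factors lie in $[0,1]$, so $|e^{\lambda_j(a)}-p_j(a)|\le k\delta$. Replacing every $p_j(a)$ by $e^{\lambda_j(a)}$ changes $g'(a)$ by at most $1/(4D^2)$, and so preserves its sign. Dividing by $c_1e^{\lambda_1(a)}$ proves the lemma with
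$$
\phi_i(b)=\bigl(\lambda_{ji}(b)-\lambda_{1i}(b)\bigr)_{j=2}^m,\qquad F(z)=\sum_{j=2}^m\frac{c_j}{c_1}e^{z_j}.\qquad\square
$$

## C Proof of Theorem 4

### C.1 The cover by rounding

For $\theta\in\mathbb R^d$, define the *deficit* of a symbol and of an action by
$$
\Delta_i^\theta(b)=\max_{b'\in\Omega_i}\theta\cdot\bigl(\phi_i(b')-\phi_i(b)\bigr)\ge0,\qquad \Delta^\theta(a)=\sum_i\Delta_i^\theta(a_i).
$$
Every coordinate has a symbol of deficit zero.

Let $\mathcal W$ be the set of nonzero vectors $\phi_i(b')-\phi_i(b)$, so $|\mathcal W|\le kq^2$. Let $E$ be its span and $r=\dim E\le d$. If $r=0$, the only halfspace is $\Omega$ and we use the cover $\{\Omega\}$. Assume $r\ge1$, and put $C=3k^2$ and $B=C+k+2$.

**Construction.** For every choice of $r$ linearly independent vectors $w_1,\dots,w_r\in\mathcal W$ and integers $s_1,\dots,s_r\in[-B,B]$, compute the unique $\psi\in E$ with $\psi\cdot w_l=s_l$ for all $l$. Include the set
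$$
A_\psi=\Bigl\{a\in\Omega:\sum_i\bigl\lfloor\Delta_i^{\psi}(a_i)\bigr\rfloor\le C+k\Bigr\}.
$$
These sets are nonempty, and there are at most $(kq^2(2B+1))^r\le(13k^3q^2)^d$ of them. Each $\psi$ is rational with polynomial bit length. Dynamic programming over the integer partial sums $0,\dots,C+k$ computes $\mu(A_\psi\cap[x])$.

**Choosing a member.** Any halfspace can be written as $H=\{a:\Delta^\theta(a)\le s\}$ with $\theta\in E$ and $s\ge0$. If $s>0$, rescale so that $s=C$. If $s=0$, rescale so that every positive symbol deficit exceeds $C$. In both cases
$$
H=\{a:\Delta^\theta(a)\le C\}.
$$
For each $w\in\mathcal W$, choose an interval $I_w$ containing $\theta\cdot w$ from among $(-\infty,-B]$, $[B,\infty)$ and the intervals $[l,l+1]$ with integer $-B\le l<B$.

The polyhedron $\{\psi\in E:\psi\cdot w\in I_w\text{ for all }w\in\mathcal W\}$ contains $\theta$. It contains no line, because $\mathcal W$ spans $E$ and each $I_w$ is bounded on at least one side. It therefore has a vertex $\psi$, and this vertex is one of the enumerated vectors.

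After clipping to $[-B,B]$, the numbers $\theta\cdot w$ and $\psi\cdot w$ differ by at most $1$. Clipping commutes with taking maxima, so $\min\{\Delta_i^\theta(b),B\}$ and $\min\{\Delta_i^\psi(b),B\}$ also differ by at most $1$. Consequently,
$$
\min\{\Delta_i^\theta(b),\Delta_i^\psi(b)\}<B-1\quad\Longrightarrow\quad|\Delta_i^\theta(b)-\Delta_i^\psi(b)|\le1. \tag{3}
$$

**Containment.** If $a\in H$, then every $\Delta_i^\theta(a_i)\le C<B-1$. By (3), $\Delta^\psi(a)\le C+k$, so $a\in A_\psi$.

**Mass.** If $a\in A_\psi$, then every $\Delta_i^\psi(a_i)<C+k+1=B-1$. By (3), $\Delta_i^\theta(a_i)<\lfloor\Delta_i^\psi(a_i)\rfloor+2$, and hence $\Delta^\theta(a)<C+3k$.

Fix for each $i$ a symbol $b_i$ with $\Delta_i^\theta(b_i)=0$. If $a\in A_\psi\setminus H$, some coordinate $i$ has $\theta$-deficit greater than $C/k=3k$. Replacing $a_i$ by $b_i$ then moves $a$ into $H$.

For a fixed $i$, the actions that lie in $H$ after this replacement have total mass
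$$
\frac{\mu(H\cap\{a_i=b_i\})}{\mu_i(b_i)}\le\frac{\mu(H)}\beta .
$$
Summing over $i$ gives $\mu(A_\psi)\le(1+k/\beta)\mu(H)$. This proves part 1.

### C.2 The cover by merging

Assume $k\ge2$, adding a one-symbol coordinate if necessary. Take a binary tree of height $\lceil\log_2k\rceil$ whose leaves are the coordinates. Let $\Omega_u$ be the set of assignments to the coordinates below node $u$.

**A fixed direction.** Fix $\theta$, and call $s(x)=\theta\cdot\phi(x)$ the score of $x$. We define maps $\rho_u:\Omega_u\to\Omega_u$, starting with the identity at each leaf. At a node $u$ with children $u'$ and $u''$, proceed as follows.

1. List the possible concatenations $\rho_{u'}(x')\rho_{u''}(x'')$, each with its probability when $x'x''\sim\mu$.
2. Sort them by decreasing score, breaking ties lexicographically. Let $M_l$ be the total mass of the first $l$ items.
3. Group the items by the value of $\lfloor\log_{1+1/k}M_l\rfloor$.
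4. Let $\rho_u(x'x'')$ be the first item in the group of $\rho_{u'}(x')\rho_{u''}(x'')$.

Since $\beta^k\le M_l\le1$, every $\rho_u$ has an image of size at most $N=O(q+k^2\log(2/\beta))$.

Step 4 never lowers a score. It also increases the probability of a score of at least $t$ by a factor of at most $1+1/k$. Indeed, consider the last group whose first item has score at least $t$, and suppose it occupies positions $l,\dots,l'$. The old probability is at least $M_l$, and the new one is $M_{l'}<(1+1/k)M_l$. If there is no such group, both probabilities are zero.

Let $n_u$ be the number of internal nodes in the subtree of $u$. By induction,
$$
s(\rho_u(x))\ge s(x),\qquad \mu(s\circ\rho_u\ge t)\le(1+1/k)^{n_u}\,\mu(s\ge t)\quad\text{for all }t .
$$
For the second inequality, use the independence of the two children: apply the bound for each child in turn while conditioning on the other, and then account for step 4.

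Let $\rho$ be the map at the root, where $n_u=k-1$. The set $A=\{s\circ\rho\ge t\}$ contains $H=\{s\ge t\}$ and satisfies $\mu(A)\le3\mu(H)$. It is the preimage of an initial segment of the sorted image of $\rho$.

**All directions.** The construction depends on $\theta$ only through the sorted orders. Once the maps at lower heights are fixed, the orders at the next height are determined by the signs of $\theta\cdot w$ for at most $kN^4$ known rational vectors $w$. Enumerate these $(kN)^{O(d)}$ sign patterns and branch on each.

After $\lceil\log_2k\rceil$ rounds we have $(kN)^{O(d\log 2k)}$ systems of maps and orders, among them the system of every $\theta$. For each system, include the preimages of the at most $N$ nonempty initial segments at the root. This is a $3$-cover of the stated size. If $d=1$, only $\theta\in\{-1,0,1\}$ needs to be considered, so $3N$ sets suffice.

Each map is stored as a table on pairs from the images of its children. One bottom-up pass therefore computes $\mu(A\cap[x])$, after the masses of leaf symbols inconsistent with $x$ are set to zero. All masses have a common denominator of polynomial bit length. $\square$

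## D Proof of Theorem 2(1)

We use the notation of Section 5. It suffices to compute an $\varepsilon$-approximation of $\mu(G)$ for each component $\mu=p_j$. Put $\eta=\varepsilon/(k\Gamma)$.

A *test* on prefixes of length $i$ is a set $\{x\in\Omega_{\le i}:\sum_lc_lp_l(x)\ge0\}$ with $c\in\mathbb R^m$. Every $G_y$ is a test, with $c_l=\pi_l(v_l-v)p_l(y)$.

By the sign-pattern bound, tests cut out at most $T=(qN+1)^{O(m)}$ subsets of any set of at most $qN$ prefixes, and these subsets can be listed. Choose an integer $N=O(m\eta^{-2}\log(2mq/\eta))$ with $N\ge4\eta^{-2}\ln(2T)$.

**Thinning.** Let $\nu$ be a rational distribution on at most $qN$ prefixes of length $i$. We construct a uniform distribution $\nu'$ on a multiset of $N$ of them such that
$$
\bigl|\mathbb E_{\nu'}[R\mathbf 1_{G_y}]-\mathbb E_\nu[R\mathbf 1_{G_y}]\bigr|\le\eta\,\Gamma\mu(G_y)\qquad\text{for all }y\in\Omega_{>i}. \tag{4}
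$$
For each nonempty subset $S$ of the support of $\nu$ that is cut out by a test, define
$$
f_S=\frac{R\mathbf 1_S}{\max_{x\in S}R(x)},\qquad h_S=f_S-\mathbb E_\nu f_S\in[-1,1].
$$
Choose $x_1,\dots,x_N$ from the support in turn, with $x_t$ minimizing
$$
\Psi_t=\sum_S\sum_{\sigma=\pm1}\prod_{l\le t}\Bigl(1+\frac{\sigma\eta}2h_S(x_l)\Bigr).
$$
A random $x_t\sim\nu$ gives expectation $\Psi_{t-1}$, so $\Psi_N\le\Psi_0\le2T$. Each product is positive and hence at most $2T$. Using $\ln(1+z)\ge z-z^2$ for $|z|\le1/2$, we obtain
$$
\frac\eta2\Bigl|\sum_{l\le N}h_S(x_l)\Bigr|\le\ln(2T)+\frac{N\eta^2}4\le\frac{N\eta^2}2 .
$$
Thus $|\mathbb E_{\nu'}f_S-\mathbb E_\nu f_S|\le\eta$.

Now take $S=G_y\cap\operatorname{supp}\nu$. If $S$ is empty, both expectations in (4) vanish. Otherwise Lemma 2 gives $\max_SR\le\Gamma\mu(G_y)$, and (4) follows.

**The algorithm.** Let $\nu_0$ be the point mass on the empty prefix. For $i=1,\dots,k$, form
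$$
\nu_i^+(xb)=\nu_{i-1}(x)\,\frac{Q(xb)}{Q(x)}\qquad(b\in\Omega_i),
$$
and thin $\nu_i^+$ to obtain $\nu_i$. Output $\mathbb E_{\nu_k}[R\mathbf 1_G]$.

**Error.** For a distribution $\nu$ on prefixes of length $i$, define
$$
\Phi_i(\nu)=\mathbb E_{x\sim\nu}\,\frac{\mu(G\cap[x])}{Q(x)}=\sum_{y\in\Omega_{>i}}\mu(y)\,\mathbb E_\nu[R\mathbf 1_{G_y}].
$$
Then $\Phi_0(\nu_0)=\mu(G)$, and $\Phi_k(\nu_k)$ is the output. The first expression shows that $\Phi_i(\nu_i^+)=\Phi_{i-1}(\nu_{i-1})$. The second, together with (4), gives
$$
|\Phi_i(\nu_i)-\Phi_i(\nu_i^+)|\le\eta\Gamma\sum_y\mu(y)\mu(G_y)=\frac\varepsilon k\,\mu(G).
$$
Summing over $i$ shows that the output is an $\varepsilon$-approximation of $\mu(G)$.

**Time.** We have $N\le(\Lambda/\varepsilon)^{O(1)}$ and $T\le(\Lambda/\varepsilon)^{O(m)}$. After each thinning, all weights are multiples of $1/N$, so bit lengths do not accumulate between rounds. Each round takes a number of bit operations polynomial in $T$, $N$ and $\Lambda$. The total is $(\Lambda/\varepsilon)^{O(m)}$. $\square$

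## E Proof of Theorem 3

By the sparsification lemma [21] and the textbook reduction from 3-SAT, ETH implies the following for some $\delta>0$: Subset Sum on $n$ positive integers of $O(n)$ bits has no algorithm with running time $O(2^{\delta n})$. Randomized ETH gives the same statement for bounded-error algorithms. Take such an instance with target $T$, and put $d=m-2$.

**A quadratic function.** Split the numbers into $d$ groups of size at most $\lceil n/d\rceil$. List the distinct subset sums of group $r$ as $0=y_{r,0}<y_{r,1}<\cdots$. Introduce one bit $a_{r,s}$ for each interval $[y_{r,s-1},y_{r,s}]$, so that $k\le d\,2^{\lceil n/d\rceil}$. Define
$$
Y_r=\sum_sa_{r,s}(y_{r,s}-y_{r,s-1}),\qquad M_r=\sum_sa_{r,s}(y_{r,s}^2-y_{r,s-1}^2),\qquad S=\sum_rY_r .
$$
The selected intervals of group $r$ have total length $Y_r$, and $M_r$ is the integral of $2z$ over them. Hence $M_r\ge Y_r^2$, with equality exactly when they form an initial segment. The lengths of the initial segments are precisely the subset sums of the group. It follows that the integer
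$$
E(a)=d^2\sum_r(Y_r^2-M_r)-d(S-T)^2
$$
is never positive, and that it vanishes for some $a$ exactly when the instance has a solution.

Number the bits $a_1,\dots,a_k$, and write $U_r=dY_r-S=\sum_iu_{ri}a_i$. Then $\sum_rU_r=0$ and $\sum_rU_r^2=d^2\sum_rY_r^2-dS^2$. Using $a_i^2=a_i$, we can compute integers $w_i$ with
$$
E(a)+dT^2=2\sum_r\sum_{i<i'}u_{ri}u_{ri'}a_ia_{i'}+\sum_iw_ia_i .
$$

**A sum of products.** Let $B\ge1$ be the maximum of $1$, $\sum_i|w_i|$ and the sums $\sum_i|u_{ri}|$. Put $\gamma=1/(8(d+1)B^3)$ and
$$
J(a)=\sum_{r=1}^d\prod_i(1+\gamma u_{ri}a_i)+\prod_i\Bigl(1+\frac{\gamma^2}2w_ia_i\Bigr).
$$
Expand in powers of $\gamma$. The linear terms cancel because $\sum_rU_r=0$. In each of the $d+1$ products, the terms of degree at least three contribute at most $(\gamma B)^3$ in absolute value. Therefore
$$
\Bigl|J(a)-(d+1)-\frac{\gamma^2}2\bigl(E(a)+dT^2\bigr)\Bigr|\le\frac{\gamma^2}8 .
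$$
With $\tau=d+1+\gamma^2(dT^2/2-1/4)$, we conclude that $J(a)\ge\tau$ if and only if $E(a)=0$.

**The model.** Index the $d+1$ products in $J$ by $j=2,\dots,m$. Each has the form $\prod_i\xi_{ji}^{a_i}$ with $\xi_{ji}\in[15/16,17/16]$. Let $p_1$ be uniform, and set $p_{ji}(1)=\xi_{ji}/(1+\xi_{ji})\in[1/3,2/3]$. Then
$$
\frac{p_j(a)}{p_1(a)}=\alpha_j\prod_i\xi_{ji}^{a_i},\qquad \alpha_j=\prod_i\frac2{1+\xi_{ji}} .
$$
Choose the prior proportional to $\tau/(v-v_1)$ for $j=1$ and to $1/(\alpha_j(v_j-v))$ for $j\ge2$. Then $g(a)$ is a positive multiple of $J(a)-\tau$. So $Z>0$ exactly when the Subset Sum instance has a solution.

For fixed $m$, the model has length $L\le2^{n/d}\operatorname{poly}(n)$. It can be constructed within the same bound, using product trees and near-linear-time integer multiplication for the prior. Since $m/d\le3$, an algorithm with running time $O(L^{cm})$ would solve Subset Sum in time $(2^{n/d}+2^{3cn})\operatorname{poly}(n)$.

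Take $c=\delta/4$. If $cm\ge1$, then $1/d\le3c$, so this time is $O(2^{\delta n})$, a contradiction.

If $cm<1$, the claimed algorithm is sublinear and is ruled out directly. Fix a prior with $\sum_j\pi_j(v_j-v)$ negative but sufficiently close to zero. With all tables uniform, $Z=0$. Changing any one table of $p_m$ to $(1/3,2/3)$ makes $Z>0$. These inputs have length $O(k)$, and distinguishing the two cases requires reading $\Omega(k)$ tables, even with bounded error. $\square$
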